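\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathtt{(G)}}
\newcommand{\E}{\mathtt{(E)}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Random Formulas of Arbitrary Structure:\\
Two-Sided Bounds on the Probability of Satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix the structure of a Boolean formula, that is its tree and its connectives, and label
its leaves by independent uniform literals on $k$ variables. How likely is the result to be
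satisfiable? This question contains random $K$--{\sc sat}, and it was studied by Genitrini
and Mailler for uniform and/or trees.

We answer it for every structure and every $k$, in the following sense. The probability lies
between $V(k/C)/C$ and $C\,V(Ck)$, where $C$ is a universal constant and $V$ is the value of an
optimal stopping problem in which variables and assignments no longer appear. Nothing is
assumed on the depth, on the connectives, or on the ratio between $k$ and the size.
It follows that every structure that is not identically false has a satisfiability threshold,
not necessarily sharp, which we locate up to a universal factor.

As an application, suppose that the structure accepts a fraction $p>0$ of its inputs and that
$k\geq C\ln(e/p)$. Then, with probability at least $1/2$, the formula becomes satisfiable once
at most $C\ln^2(e/p)/k$ of its leaves are negated. We also locate the transition, for every
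structure, when formulas are counted up to renaming and negating variables.
\end{abstract}

\section{Introduction}

Most of what is known on random satisfiability concerns conjunctions of many small
constraints. For random $K$--{\sc sat}, the transition is sharp~\cite{Fri}, and the critical
number of clauses per variable is of order $2^K$~\cite{AM,AP}. It was identified for large
$K$ in~\cite{DSS}. Its existence for every $K$ was proved recently by Carenini~\cite{Car} and
then in~\cite{OAI}; see~\cite{Gam} for an exposition and~\cite{Pan} for further developments.
For other constraints, Montanari, Restrepo and Tetali~\cite{MRT} and Wei and Ermon~\cite{WE}
obtain bounds by the second moment method and Fourier analysis. All these works use the fact
that the formula is a conjunction of independent pieces.

The literature on and/or trees deals with nested
expressions~\cite{LS,CFGG,Koz,BM}, usually with a fixed number of variables.
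Genitrini and Mailler~\cite{GM} connected the two subjects by letting this number grow with the
size. They proved that a uniform and/or tree is then satisfiable with high probability, so that
no transition occurs. They conjectured that binary search trees do have a transition. They also
asked how it would be affected in their \emph{quotient} model, where expressions are
counted up to renaming and negating variables.

\medskip
The main device of~\cite{GM} is to separate the tree-structure of an expression from its
leaf-labelling. The aim of the present paper is to take this separation to its end: we fix an
\emph{arbitrary} structure, and only the labelling is random. Random $K$--{\sc sat} is the case of
a conjunction of disjunctions of $K$ leaves. Models of random trees are covered by conditioning
on the shape and on the connectives.

Counting assignments does not give the answer. A conjunction of $n$ random literals has many
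solutions on average as soon as $k\geq 2n$, but it is unlikely to have any until $k$ is of order
$n^2$. We show that all obstructions have a common form. Give random values to the leaves, one
after the other. If the formula is still undefeated with probability much less than $e^{-Ckt^2}$
when a fraction $t$ of the leaves has been treated, then it is unlikely to be satisfiable with $k$
variables. Our main theorem states that, once $t$ is allowed to be a stopping time, this bound is
the truth up to universal constants, however small the probability. This is a statement of the
same kind as the Kahn--Kalai conjecture, proved by Park and Pham~\cite{PP}, but here no logarithm
is lost.

\medskip
Section~\ref{sec:models} defines the models and the stopping problem, and
Section~\ref{sec:results} states and discusses the results. The two main steps come next.
Section~\ref{sec:key} shows that a formula which is rarely satisfiable is sensitive to fixing a few
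variables, and Section~\ref{sec:interp} adapts the interpolation method to get the converse bound.
The theorems are proved in Section~\ref{sec:proofs}.

\section{Description of the models}\label{sec:models}

\subsection{Contextual definitions}

A {\bf structure} with $n$ {\bf leaves} is a function $g:\{0,1\}^n\to\{0,1\}$. A tree whose
internal nodes are labelled by connectives defines a structure: $g(y)$ is the value at the root when
the $\ell$-th leaf has value $y_\ell$. Any connectives are allowed, so $g$ need not be monotone.
We write $p=2^{-n}|g^{-1}(1)|$. A {\bf literal} on $k$ variables is one of the $2k$ functions
$x\mapsto x_i$ and $x\mapsto 1-x_i$ on $\{0,1\}^k$. The negation of a literal $a$ is $\bar a$, and
$\avg_a$ is the average over all literals.

The letter $C$ denotes a positive universal constant which may change from line to line, and
$u\asymp v$ means $v/C\leq u\leq Cv$. We refer to~\cite{OD} for the Fourier--Walsh expansion, the
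Efron--Stein decomposition, and Bonami's inequality: for $f:\{0,1\}^n\to\mathbb R$ and $t\in[0,1]$,
\begin{equation}\label{eq:bonami}
\sum_S t^{|S|}\hat f(S)^2\leq \|f\|_{1+t}^2 .
\end{equation}

\subsection{The generalised model}

In model $\G$, the labels $z=(z_1,\dots,z_n)$ are independent uniform literals on $k$ variables.
The set of solutions and the probability of satisfiability are
\[\Sigma(z)=\{x\in\{0,1\}^k : g(z_1(x),\dots,z_n(x))=1\},\qquad
s_k=s_k(g)=\PP(\Sigma(z)\neq\emptyset).\]

\subsection{The quotient model}

Two labellings are {\bf equivalent} if they differ by an injective renaming of the variables and by
negating some variables. This preserves satisfiability. In model $\E$, we choose uniformly a class
of labellings using at most $k$ variables. For and/or trees, $\G$ and $\E$ are the two models
of~\cite{GM} conditioned on the tree-structure.

The next statement is a signed and truncated form of Stam's urn~\cite{Stam}. Let
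$e_j=\sum_{i=0}^j(-1/2)^i/i!$, which lies in $[1/2,1]$.

\begin{proposition}\label{prop:mix}
Choose $\nu\in\{1,\dots,k\}$ with probability proportional to $e_{k-\nu}\,\nu^n2^{-\nu}/\nu!$, and
label the leaves as in model $\G$ with $\nu$ variables. The class of this labelling follows model $\E$.
\end{proposition}

\begin{proof}
A class using $b\leq k$ variables contains $2^b\nu!/(\nu-b)!$ of the $(2\nu)^n$ labellings when
$\nu\geq b$, and none otherwise. Its probability is thus proportional to
\[\sum_{j=0}^{k-b}\frac{2^{-j}}{j!}\,e_{k-b-j}=\sum_{m=0}^{k-b}\frac{(1/2-1/2)^m}{m!}=1.\qedhere\]
\end{proof}

\subsection{The exposure process}

Give each leaf $\ell$ a uniform time $U_\ell\in[0,1]$ and a uniform bit $Y_\ell$, all independent.
The leaf is {\bf exposed} at time $U_\ell$. Let $\F_t$ record the leaves exposed up to time $t$, with
their times and bits. Let $g_t$ be the structure on the remaining leaves obtained by substituting
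these bits in $g$.

\begin{definition}
A {\bf cover} of $g$ is a stopping time $T$ of $(\F_t)$, with values in $[0,1]\cup\{\infty\}$, which is
finite whenever $g(Y)=1$. For $\lambda\geq0$, let
\[V(\lambda)=\inf_{T\text{ cover}}\EE\big[e^{\lambda T^2};\,T<\infty\big],
\qquad\text{and let}\qquad
\kappa(g)=\inf\{\lambda\geq1 : V(\lambda)\geq 1/2\}.\]
\end{definition}

The function $V$ is non-decreasing and at most $1$. The simplest covers stop at a fixed time
$t\in(0,1]$, unless $g_t$ is identically $0$. With $\pi(t)=\PP(g_t\not\equiv0)$, they give
\begin{equation}\label{eq:fixed}
V(\lambda)\leq\pi(t)e^{\lambda t^2}\qquad\text{and}\qquad
\kappa(g)\geq\frac1{t^2}\ln\frac1{2\pi(t)}.
\end{equation}
Note that $\pi(1)=p$. For an and/or tree, $\pi(t)$ is the probability that the root is true when
the leaves are independently true with probability $1-t/2$.

\section{Main results and discussion}\label{sec:results}

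In this section, all structures are assumed not to be identically $0$.

\begin{theorem}[Probability in model $\G$]\label{thm:proba}
There is a universal constant $C$ such that, for every structure and every $k\geq1$,
\[\frac1C\,V\Big(\frac kC\Big)\;\leq\; s_k\;\leq\; C\,V(Ck).\]
\end{theorem}

There is no additive error, so the theorem covers large deviations. Applied to $g=\one_{\{f\geq u\}}$,
where $f$ is any real function, it also bounds on both sides the upper tail of the optimum
$\max_xf(z_1(x),\dots,z_n(x))$.

\begin{theorem}[Transition in model $\G$]\label{thm:threshold}
For every structure $g$, the number $\kappa(g)$ is finite, $s_k$ is non-decreasing in $k$, and, for
every $k\geq1$,
\[1-C\,\frac{\kappa(g)}k\;\leq\; s_k\;\leq\; C\,\frac k{\kappa(g)}.\]
\end{theorem}

The transition need not be sharp. For a conjunction of $n$ leaves and $k\sim un^2$, the birthday
problem gives $s_k\to e^{-1/(4u)}$.

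The next result is explicit. It says that counting assignments predicts the right number of
variables for every structure, if a few leaves may be changed. Their number is bounded in terms of
$p$ and $k$ only, whatever the size of the formula.

\begin{theorem}[Near-satisfiability]\label{thm:near}
Let $g$ be a structure, $X=\ln(e/p)$, and $j\geq0$ an integer. In model $\G$, the formula can be made
satisfiable by negating at most $j$ leaves with probability at least
\[1-\frac Ck\Big(X+\frac{X^2}{j+1}\Big).\]
Moreover, $X/C\leq\kappa(g)\leq CX^2$.
\end{theorem}

The term $X^2/(j+1)$ is needed: a conjunction of $n$ literals, with $n\leq k=o(n^2)$, typically
contains of the order of $n^2/k$ disjoint complementary pairs. And/or trees with three levels already
exhibit thresholds strictly between the orders $X$ and $X^2$.

\begin{corollary}\label{cor:trees}
Let $g$ be a conjunction of $m\geq1$ disjunctions, each of $d$ conjunctions of $w$ leaves.
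\begin{itemize}
\item[(i)] If $2\leq d\leq e^{w/6}$, then $\kappa(g)\asymp mw^2/\ln d$, whereas $X\asymp mw$.
\item[(ii)] If $d\geq2$ and $w=1$, then $\kappa(g)\asymp1+m2^{-d}$.
\end{itemize}
\end{corollary}

Assertion (ii) is the known order of the $d$--{\sc sat} threshold~\cite{AM}, and is given as a check.

Fixed times do not suffice to define $\kappa$, even for and/or trees. Let $g$ be the disjunction of
a $3$--{\sc sat} structure with $m^4$ clauses and of a conjunction of $m^2$ other leaves.
By~\eqref{eq:fixed} and Theorem~\ref{thm:threshold}, each part needs of the order of $m^4$ variables,
and hence so does $g$. But $\ln(1/\pi(t))\leq\min(m^4t^3,m^2t)\leq m^3t^2$, so that~\eqref{eq:fixed}
applied to $g$ gives at most $m^3$.

\begin{theorem}[Transition in model $\E$]\label{thm:quotient}
Let $g_n$ be a structure with $n$ leaves, let $k_n\geq1$ be integers, and let
$k'_n=\min(k_n,n/\ln n)$. In model $\E$ with at most $k_n$ variables, the probability of
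satisfiability tends to $1$ if $\kappa(g_n)/k'_n\to0$, and to $0$ if $\kappa(g_n)/k'_n\to\infty$.
\end{theorem}

Passing to the quotient thus preserves the order of the threshold when it is well below $n/\ln n$,
and removes the satisfiable phase when it is well above. The saturation at $n/\ln n$ found
in~\cite{GM} is explained by Proposition~\ref{prop:mix}: the random number $\nu$ concentrates
near $k_n'$.

\section{Technical key point}\label{sec:key}

Let $s_k^{(J)}$ be the probability that $\Sigma(z)$ contains a point with $x_1=\dots=x_J=1$. It is
non-increasing in $J$. The lower bound of Theorem~\ref{thm:proba} will be obtained by iterating the
following estimate.

\begin{proposition}\label{prop:pin}
Let $g$ be any structure and $400\leq J\leq\sqrt k$. If $s_k\leq\exp(-10^6k/J^2)$, then
$s_k^{(J)}\leq s_k/2$.
\end{proposition}

We first measure the robustness of an arbitrary set $\Sigma\subseteq\{0,1\}^k$. Let $c_1,c_2,\dots$ be
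independent uniform literals, and put
\[\Sigma_j=\{x\in\Sigma : c_1(x)=\dots=c_j(x)=1\},\qquad
\tau(\Sigma)=\min\{j\geq0:\Sigma_j=\emptyset\}.\]
For two literals $a$ and $b$, let $\Sigma^{ab}=\{x\in\Sigma:a(x)=b(x)\}$. The next lemma says that a
random equality costs only a bounded number of steps. Survival times under random clauses are
controlled through frozen variables in the proof presented in~\cite{Gam}, and the effect of fixing
variables on pair correlations is the subject of Montanari's pinning lemma~\cite{Mon}.

\begin{lemma}\label{lem:time}
Let $\Delta_{ab}=\tau(\Sigma)-\tau(\Sigma^{ab})\geq0$. Then $\avg_b\EE\Delta_{ab}\leq3$ for every $a$, and
$\avg_{a,b}\EE\Delta_{ab}^2\leq24$.
\end{lemma}

\begin{proof}
Assume $\Sigma\neq\emptyset$ and write $\tau=\tau(\Sigma)$. Two literals are \emph{tied} on a set if
their sum modulo $2$ is constant on it. They are then tied on all its subsets. We have
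$\Delta_{ab}\leq D$, where $D$ is the number of indices $0\leq j<\tau$ such that $a$ and $b$ are tied
on $\Sigma_j$.

Call a step $j\in\{1,\dots,\tau\}$ \emph{risky} if $c_j$ is constant on $\Sigma_{j-1}$. Given the past
and the variable of $c_j$, a risky step is the last step with probability $1/2$. The number $N$ of
risky steps is therefore geometric, with $\EE N=2$ and $\EE N^2=6$.

For fixed $a$, the quantity $\avg_b\EE D$ is the expected number of steps $j\leq\tau$ such that $a$ and
$c_j$ are tied on $\Sigma_{j-1}$. After the first such step $a$ is constant, so the others are risky.
This gives the bound $1+\EE N=3$.

Now let $a$ and $b$ be independent and uniform. The number of pairs $0\leq i\leq i'$ for which the event
\[B_{i,i'}=\{a\text{ and }b\text{ are tied on }\Sigma_i,\ \Sigma_{i'}\neq\emptyset\}\]
holds is $D(D+1)/2$. This event is unchanged if $a$ is negated, and it implies that $a$ or $\bar a$ is
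true somewhere on $\Sigma_{i'}$. Requiring that $a$ be true somewhere on $\Sigma_{i'}$ thus divides its
probability by at most~$2$. Since $(c_1,\dots,c_i,a,c_{i+1},\dots,c_{i'},b)$ is again a sequence of
independent uniform literals,
\[\PP(B_{i,i'})\leq2\,\PP(c_{i+1}\text{ and }c_{i'+2}\text{ are tied on }\Sigma_i,\ i'+2\leq\tau).\]
Hence $\EE D^2$ is at most four times the expected number of pairs $1\leq j<j'\leq\tau$ such that $c_j$
and $c_{j'}$ are tied on $\Sigma_{j-1}$. In such a pair, $c_{j'}$ is constant on $\Sigma_j$. So $j'$ is
risky and, for given $j'$, all the possible values of $j$ but the smallest are risky. There are thus at
most $N^2$ pairs, and $\EE D^2\leq24$.
\end{proof}

The proof of the proposition splits an entropy leaf by leaf, and compares each term with the effect
of merging two labels. A splitting of this kind is used for synchronous random walks in~\cite{BC}.

\begin{proof}[Proof of Proposition~\ref{prop:pin}]
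Write $s=s_k$, let $\mathcal S=\{\Sigma(z)\neq\emptyset\}$, and suppose that $s_k^{(J)}>s/2$. We prove
that $\ln(1/s)<10^6k/J^2$. Averaging over $c_1,c_2,\dots$ only, define
\[h(z)=\frac1J\,\EE_c\min\big(\tau(\Sigma(z)),J\big),\qquad
h_{ab}(z)=\frac1J\,\EE_c\min\big(\tau(\Sigma(z)^{ab}),J\big).\]

\noindent{\bf Step 1: properties of $h$.}
We have $0\leq h_{ab}\leq h\leq\one_{\mathcal S}$ and, by Lemma~\ref{lem:time},
\begin{equation}\label{eq:grad}
\avg_b(h-h_{ab})\leq\frac3J\quad\text{for every }a,\qquad
\avg_{a,b}(h-h_{ab})^2\leq\frac{24}{J^2}\,\one_{\mathcal S}.
\end{equation}
The literals $c_1,\dots,c_J$ involve distinct variables with probability at least
$1-J^2/(2k)\geq1/2$. By symmetry, $\EE h\geq s_k^{(J)}/2\geq s/4$. Since $(\EE h)^2\leq s\,\EE h^2$, we get
\begin{equation}\label{eq:mom}
\EE h\leq4\,\EE h^2\qquad\text{and}\qquad s\leq16\,\EE h^2.
\end{equation}
The model is used through two further observations.
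\begin{itemize}
\item[(a)] Changing a label from $a$ to $b$ does not change $\Sigma(z)^{ab}$, hence does not change $h_{ab}$.
\item[(b)] If $x$ is a solution and one label is resampled, then $x$ remains a solution with
probability at least $1/2$. The function $h$ is an average of indicators that $\Sigma(z)$ meets a given
set. So $h\leq2\,\EE_\ell h$, where $\EE_\ell$ is the average over $z_\ell$, and thus $h^2\leq4\,\EE_\ell h^2$.
\end{itemize}

\noindent{\bf Step 2: a tilted law.}
Let $\mu$ be the law with density $h^2/\EE h^2$ with respect to $\PP$, and let $\cG_\ell$ be generated by
$z_1,\dots,z_\ell$. Put
\[m_\ell=\EE[h^2\mid\cG_\ell],\qquad
R^{ab}_\ell=\frac{\EE[h_{ab}^2\mid\cG_\ell]}{m_\ell},\qquad
W_\ell=\frac{\EE[h\mid\cG_\ell]}{m_\ell},\]
with $R^{ab}_\ell=0$ and $W_\ell=\infty$ if $m_\ell=0$. Under $\mu$, both $R^{ab}$ and $W$ are martingales,
and $W_0\leq4$ by~\eqref{eq:mom}. Let $\theta$ be the first $\ell$ such that $W_\ell>8$, or $\theta=n$ if there is
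none. The maximal inequality gives $\mu(\theta=n)\geq1/2$. The event $\{\theta=n\}\cap\mathcal S$ belongs to
$\cG_\theta$, has $\mu$-probability at least $1/2$, and has $\PP$-probability at most $s$. The relative entropy
of $\mu$ with respect to $\PP$ on $\cG_\theta$ therefore satisfies
\begin{equation}\label{eq:entlow}
\EE_\mu\ln\frac{m_\theta}{m_0}\geq\frac12\ln\frac1s-\ln2 .
\end{equation}

\noindent{\bf Step 3: the entropy of one leaf.}
Fix $z_1,\dots,z_\ell$ such that $\ell<\theta$. Let $\rho(c)$ and $\delta^{ab}(c)$ be the values of
$m_{\ell+1}/m_\ell$ and of $R^{ab}_{\ell+1}-R^{ab}_\ell$ when $z_{\ell+1}=c$. Then $\rho$ is the conditional density of
$z_{\ell+1}$ under $\mu$, and $\rho\leq4$ by~(b). By~(a),
\[\rho(a)\big(R^{ab}_\ell+\delta^{ab}(a)\big)=\rho(b)\big(R^{ab}_\ell+\delta^{ab}(b)\big).\]
Call the pair $(a,b)$ \emph{good} if $R^{ab}_\ell\geq1/2$. For a good pair with $a\neq b$, it follows that
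\begin{equation}\label{eq:good}
(\rho(a)-\rho(b))^2\leq32\big(\rho(a)\delta^{ab}(a)^2+\rho(b)\delta^{ab}(b)^2\big)
\leq64k\,\EE_\mu\big[(R^{ab}_{\ell+1}-R^{ab}_\ell)^2\mid\cG_\ell\big].
\end{equation}
Since $h^2-h_{ab}^2\leq2h(h-h_{ab})$, the first part of~\eqref{eq:grad} gives
$\avg_b(1-R^{ab}_\ell)\leq6W_\ell/J\leq1/8$ for every $a$. So each literal forms a good pair with at least three
quarters of the literals. For any $a$ and $a'$, at least half of the literals $b$ are then good for both.
Averaging $(\rho(a)-\rho(a'))^2\leq2(\rho(a)-\rho(b))^2+2(\rho(a')-\rho(b))^2$ over these $b$, we obtain
\[\avg_c\rho(c)\ln\rho(c)\leq\Var\rho=\tfrac12\avg_{a,a'}(\rho(a)-\rho(a'))^2
\leq4\avg_{a,b}\one_{\{(a,b)\text{ good}\}}(\rho(a)-\rho(b))^2 .\]

\noindent{\bf Step 4: summation.}
Sum over $\ell<\theta$, and use~\eqref{eq:good} and the orthogonality of martingale increments:
\[\EE_\mu\ln\frac{m_\theta}{m_0}\leq256k\avg_{a,b}\Var_\mu(R^{ab}_n)\leq256k\avg_{a,b}\EE_\mu(1-R^{ab}_n)^2.\]
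Where $h>0$, we have $1-R^{ab}_n\leq2(h-h_{ab})/h$. By~\eqref{eq:grad} and~\eqref{eq:mom}, the right-hand side is
at most $256\cdot4\cdot24\cdot16\,k/J^2<4\cdot10^5k/J^2$. As $k/J^2\geq1$, comparing with~\eqref{eq:entlow} gives
$\ln(1/s)<10^6k/J^2$.
\end{proof}

\section{Adjustment of the interpolation method}\label{sec:interp}

This section proves the upper bound, up to an error term that will be removed in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:upper}
Let $c_0=1/(2\cdot10^6)$. There are universal constants $C_1\geq1$ and $k_0$ such that, for every structure and
every even $k\geq k_0$,
\[0.84\,s_k\leq1.01\,V(C_1k)+\eta,\qquad\text{where }\eta=\min(e^{-c_0k},4^kp).\]
\end{proposition}

A formula on $k$ variables is a formula on $2k$ variables that have been identified in pairs. We replace
these identifications by unit clauses indexed by an auxiliary tree. Tree-indexed interpolation is due to
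Guerra~\cite{Gue} and, for diluted models, to Franz and Leone~\cite{FL} and Panchenko and
Talagrand~\cite{PT}. Interpolating the probability of satisfiability by means of frozen variables is an idea of
Bayati, Gamarnik and Tetali~\cite{BGT}.

Throughout the section, $k$ is even and large, $r=k/2$, and $\Sigma$ is the set of solutions in model $\G$ with
$2k$ variables. Let $(a_1,b_1,\dots,a_k,b_k)$ be an independent uniform list of literals on distinct variables.
Imposing $b_i=\bar a_i$ for all $i$ gives model $\G$ with $k$ variables. Hence
\begin{equation}\label{eq:clauses}
\PP(\text{some }x\in\Sigma\text{ satisfies }a_i\lor b_i\text{ for all }i\leq r)\geq s_k.
\end{equation}

Let $H$ be the largest integer with $2^H\leq\sqrt r/1000$. The auxiliary tree has levels $0,\dots,H$, and each
vertex of level $l-1$ has $2^{4^l}$ children. Level $l$ thus has $D_l\leq e^{4^l}$ vertices, and $D_0=1$.
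A {\bf ray} is a path from the root to level $H$. Put $q_l=2^l/(10\sqrt r)$, so that
\begin{equation}\label{eq:q}
rq_l^2=4^l/100,\qquad rq_l\geq100\cdot4^l\quad(l\leq H),\qquad 1/20000\leq q_H\leq1/10000 .
\end{equation}
There are $2r$ colours $1,1',\dots,r,r'$. Each vertex of level $l$ receives each colour with probability $q_l$.
Let $\chi_i$ and $\chi'_i$ be the sets of rays meeting colour $i$ and colour $i'$, and let
$\varepsilon_1,\dots,\varepsilon_r$ be uniform bits. All these choices are independent. A {\bf state} is a pair
$(x,\alpha)$ where $x\in\Sigma$ and $\alpha$ is a ray. For $i\leq r$, consider two constraints on states:
\begin{itemize}
\item[$\mathrm{I}_i$:] $x$ satisfies $a_i\lor b_i$, and $\alpha\notin\chi_i\cap\chi'_i$;
\item[$\mathrm{II}_i$:] if $\varepsilon_i=1$ and $\alpha\in\chi_i$, then $x$ satisfies $a_i$.
\end{itemize}
Let $P_{\mathrm I}$ (resp.\ $P_{\mathrm{II}}$) be the probability that some state satisfies all the constraints of
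type I (resp.\ II). Proposition~\ref{prop:upper} follows at once from the next three lemmas.

\begin{lemma}
$P_{\mathrm I}\geq0.85\,s_k$.
\end{lemma}

\begin{proof}
By~\eqref{eq:clauses} and independence, it suffices to find, with probability at least $0.85$, a ray that meets
no pair of colours $\{i,i'\}$. Call a vertex of level $l$ \emph{clean} if the path from the root to it meets no
such pair and at most $16rq_l$ colours. The root is clean with probability at least $1-1/8-1/100$.

Consider a child, of level $l$, of a clean vertex. The path to its parent meets at most $8rq_l$ colours.
The child receives at most $8rq_l$ colours with probability at least $3/4$. It completes no pair with probability
at least $(1-q_l)^{8rq_l}(1-q_l^2)^r\geq e^{-18rq_l^2}$. Both events are decreasing, so by Harris's inequality
the child is clean with probability at least $\frac34e^{-0.18\cdot4^l}$. As $2e^{-0.18}\geq5/3$, the probability
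that the parent has no clean child is at most $\exp(-\frac34(5/3)^{4^l})$. The sum of these bounds over $l\geq1$ is
less than $0.01$. We conclude by descending greedily from the root.
\end{proof}

\begin{lemma}
$P_{\mathrm{II}}\geq(1-k^{-2})^rP_{\mathrm I}$.
\end{lemma}

\begin{proof}
We replace $\mathrm I_i$ by $\mathrm{II}_i$ for one $i$ at a time. Condition on $\Sigma$ and on the literals, colours
and bits attached to the other indices in $\{1,\dots,r\}$. Let $\Omega$ be the set of states satisfying the other
$r-1$ constraints. We may assume $\Omega\neq\emptyset$. Then $a_i$ and $b_i$ are uniform literals on two distinct
variables among the $m=k+2$ unused ones. Let $B$ be the number of unused variables that are constant on $\Omega$,
let $v=B/(2m)$, and let $q$ be the probability that $\chi_i$ contains every ray occurring in $\Omega$.

Constraint $\mathrm{II}_i$ removes all of $\Omega$ with probability exactly $vq/2$. Constraint $\mathrm I_i$ does so
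with probability at least
\[\max\Big(q^2,\ \frac{B(B-1)}{4m(m-1)}\Big).\]
If $q\geq v/2$, then $vq/2\leq q^2$. Otherwise $vq/2\leq v^2/4$, which is at most the second term when $B\geq2$,
and at most $k^{-2}$ when $B\leq1$. In all cases, the replacement multiplies the conditional probability that a
state remains by at least $1-k^{-2}$.
\end{proof}

\begin{lemma}
For every cover $T$, we have $P_{\mathrm{II}}\leq1.01\,\EE[e^{C_1kT^2};T<\infty]+\eta$.
\end{lemma}

\begin{proof}
Give each leaf an independent uniform number $\xi_\ell\in(0,1)$. Let $c=(c_1,\dots,c_{2k})$ be a list of literals
on distinct variables. If $z_\ell\in\{c_j,\bar c_j\}$, put $U_\ell=(j-1+\xi_\ell)/(2k)$ and
$Y_\ell=\one_{\{z_\ell=c_j\}}$. For each fixed $c$, this is a copy of the exposure process. Let
$J(c)=\lceil2kT\rceil$, computed in this copy. Then $J(c)$ is finite if the assignment satisfying all the $c_j$
belongs to $\Sigma$. Moreover the event $\{J(c)\leq j\}$ depends on $c$ only through $c_1,\dots,c_j$.

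Given a ray $\alpha$, list the literals $a_i$ such that $\varepsilon_i=1$ and $\alpha\in\chi_i$. Order them by the first
level at which $\alpha$ meets colour $i$, and then by $i$. Let $n_l$ be the number of literals listed up to level $l$,
with $n_{-1}=-1$. For $x\in\{0,1\}^{2k}$, complete the list by the remaining variables in their natural order,
each with the sign that makes it true at $x$. Call the result $c(\alpha,x)$. These lists do not depend on $(z,\xi)$.
So $J(c(\alpha,x))$ has the law of $J=\lceil2kT\rceil$ and is independent of $(n_l)$.

The variable $n_l$ is binomial with mean at least $rq_l/2$. By Chernoff's bound,
$\PP(n_l<rq_l/4)\leq e^{-rq_l/16}$. With~\eqref{eq:q} we get, for large $k$,
\begin{equation}\label{eq:few}
\sum_{l=1}^HD_l\,\PP(n_{l-1}<rq_{l-1}/4)\leq\sum_{l=1}^He^{-rq_l/50}\leq0.01,
\qquad D_H\,\PP(n_H<rq_H/4)\leq e^{-c_0k}.
\end{equation}
Since $\EE|\Sigma|=4^kp$, the event that $\Sigma\neq\emptyset$ and that some ray has $n_H<rq_H/4$ has probability at
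most $\eta$.

Outside this event, suppose that $(x,\alpha)$ satisfies all the constraints of type II. Then $x$ satisfies the whole
list $c(\alpha,x)$, so $J(c(\alpha,x))$ is finite. Either it exceeds $n_H$, or it lies in $(n_{l-1},n_l]$ for some
$l\in\{0,\dots,H\}$. The latter event depends on $(x,\alpha)$ only through the vertex of level $l$ of $\alpha$.
The union bound gives $P_{\mathrm{II}}\leq\eta+\EE[\omega(J);J<\infty]$, where
\[\omega(j)=\sum_{l=0}^HD_l\,\PP(n_{l-1}<j\leq n_l)+4^kD_H\,\PP(rq_H/4\leq n_H<j).\]
In the terms with $l\geq1$, the cases where $n_{l-1}<rq_{l-1}/4$ contribute at most $0.01$, by~\eqref{eq:few}.
In the other cases $2kT\geq J-1\geq rq_l/8$. Then $T\geq q_l/32$, and $D_l\leq e^{4^l}\leq e^{C_1kT^2}$
by~\eqref{eq:q}, for a large enough $C_1$. If the last term is non-zero, then $T\geq q_H/16$ and
$4^kD_H\leq e^{2k}\leq e^{C_1kT^2}$. The events appearing in $\omega(j)$ are disjoint. Hence
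$\omega(J)\leq e^{C_1kT^2}+0.01\leq1.01\,e^{C_1kT^2}$.
\end{proof}

\section{Behaviour of the probability of satisfiability}\label{sec:proofs}

\subsection{Adding variables}

The next lemma plays the role of the Bollob\'as--Thomason theorem~\cite{BT}: multiplying the number of variables
by $M$ multiplies the odds of satisfiability by at least $M$.

\begin{lemma}\label{lem:odds}
For every structure and all integers $k,M\geq1$,
\[s_k\leq s_{k+1}\qquad\text{and}\qquad M\,s_k(1-s_{Mk})\leq s_{Mk}(1-s_k).\]
\end{lemma}

\begin{proof}
Let each leaf choose the variable $x_i$ with probability $w_i$, and a uniform sign. Condition on the set $B$ of
leaves that choose $x_1$ or $x_2$, and on the other labels. Let $A\subseteq\{0,1\}^B$ be the set of vectors $y$ such
that $y$ or its bitwise negation makes $g$ true, for some values of the other variables. Let $y$ and $y'$ be the
values taken on $B$ when $(x_1,x_2)=(1,1)$ and $(1,0)$. The formula is satisfiable if and only if $y\in A$ or
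$y'\in A$. This has probability
\[2\,\PP(y\in A)-\sum_S\Big(\frac{w_1-w_2}{w_1+w_2}\Big)^{|S|}\widehat{\one_A}(S)^2 .\]
As $A$ is stable under negation, only even $|S|$ contribute. So bringing two weights closer, with their sum fixed,
does not decrease the probability. Finitely many such moves lead from $(1/k,\dots,1/k,0)$ to the uniform weights on
$k+1$ variables. This proves the first inequality.

For the second, let $M\geq2$, let $z$ be a labelling on $Mk$ variables, and let $f(z)$ be the indicator of
satisfiability. Let $\varphi$ be a uniform $M$-to-one map, commuting with negation, from these literals to the
literals on $k$ variables. Let $\Pi$ be the operator that averages a function of one label over the fibres of
$\varphi$, and let $F=\Pi^{\otimes n}f$. The labelling $\varphi(z)$ follows model $\G$ with $k$ variables, and $F(z)=1$
whenever it is satisfiable. The covariance of $F$ with this event is thus $s_k(1-s_{Mk})$, whence
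\begin{equation}\label{eq:cov}
s_k^2(1-s_{Mk})^2\leq s_k(1-s_k)\Var F .
\end{equation}
If $u$ is a function of one label with mean zero, then
\[\EE_\varphi\,\Pi u(a)=\frac{u(a)}M-\frac{M-1}{M(2Mk-2)}\big(u(a)+u(\bar a)\big),\]
so that $\EE_\varphi\|\Pi u\|_2^2=\EE_\varphi\langle u,\Pi u\rangle\leq\|u\|_2^2/M$. Let $f=\sum_Sf_S$ be the Efron--Stein
decomposition. The functions $\Pi^{\otimes n}f_S$ are orthogonal. For $S\neq\emptyset$, the last bound applied to one
coordinate of $S$ gives $\EE_\varphi\|\Pi^{\otimes n}f_S\|_2^2\leq\|f_S\|_2^2/M$. Hence
$\Var F\leq s_{Mk}(1-s_{Mk})/M$, and~\eqref{eq:cov} concludes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:proba} and~\ref{thm:threshold}}

A {\bf weight} for $g$ is a random variable $L\geq0$, function of the exposure process, which has mean $1$ and
vanishes when $g(Y)=0$. We write $L_t=\EE[L\mid\F_t]$. For the weight $L=g(Y)/p$, Inequality~\eqref{eq:bonami} gives
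\begin{equation}\label{eq:hyper}
\EE L_t^2=p^{-2}\sum_St^{|S|}\hat g(S)^2\leq p^{-2t/(1+t)}\leq p^{-2t}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:proba}, lower bound]
Let $A=6000$ and $B=2\cdot10^6$. Assume first that $k=A^2M$ for an integer $M\geq1$. For $0\leq i\leq M$, put
$j_i=\lceil A\sqrt{ki}\,\rceil$ and $t_i=j_i/k$, so that $t_0=0$ and $t_M=1$. For $i<M$,
\[k-j_i\geq j_{i+1}-j_i\geq\frac A3\sqrt{\frac k{i+1}}\geq\frac{A^2}3 .\]
Define $\psi_i=s_{k-j_i}(g_{t_i})$ for $i<M$, and $\psi_M=g(Y)$. Given $\F_{t_i}$, each remaining leaf is exposed by time
$t_{i+1}$ with probability $(j_{i+1}-j_i)/(k-j_i)$, and then receives a uniform bit. This is exactly the effect of
fixing $j_{i+1}-j_i$ of $k-j_i$ variables. Therefore
\[\EE[\psi_{i+1}\mid\F_{t_i}]=s_{k-j_i}^{(j_{i+1}-j_i)}(g_{t_i}).\]
Let $J=\min(j_{i+1}-j_i,\lfloor\sqrt{k-j_i}\rfloor)$. Then $J\geq400$, and
\[10^6\,\frac{k-j_i}{J^2}\leq\max\Big(\frac{i+1}4,\,B\Big)\leq B+\frac i4 .\]
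By Proposition~\ref{prop:pin}, we have $\EE[\psi_{i+1}\mid\F_{t_i}]\leq\psi_i/2$ whenever $\psi_i\leq e^{-B-i/4}$.

Let $I$ be the first $i\leq M$ such that $\psi_i>e^{-B-i/4}$, and let $T=t_I$, with $I=T=\infty$ if there is no such~$i$.
Since $\psi_M=g(Y)$, the stopping time $T$ is a cover. The sequence $2^i\psi_i$, stopped at $I$, is a non-negative
supermartingale starting from $s_k$. As $kT^2\leq4A^2I$ and $\ln2-1/4\geq2/5$,
\[s_k\geq e^{-B}\,\EE\big[2^Ie^{-I/4};\,I<\infty\big]\geq e^{-B}\,V\Big(\frac k{10A^2}\Big).\]
For any $k\geq A^2$, round $k$ down to a multiple of $A^2$ and use Lemma~\ref{lem:odds}. For $k<A^2$, use
$s_k\geq p\geq V(1)/e$, which follows from~\eqref{eq:fixed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proba}, upper bound]
Take $k_0$ even. Since $s_k\leq s_{k_0k}$, it suffices to prove that the error in Proposition~\ref{prop:upper}
satisfies $\eta\leq4V(Ck)$. Let $t=c_0/4$. Then
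\[\eta\leq(e^{-c_0k})^{1-2t}(4^kp)^{2t}\leq p^{2t}.\]
Let $T$ be a cover and $L=g(Y)/p$. If $\EE[L;T\leq t]\geq1/2$, then by~\eqref{eq:hyper},
\[1/2\leq\EE[L_t;T\leq t]\leq p^{-t}\,\PP(T\leq t)^{1/2},\]
so that $\PP(T<\infty)\geq\eta/4$. Otherwise $\PP(t<T<\infty)\geq p/2$. With $\lambda=2k/t^2$, this gives
$\EE[e^{\lambda T^2};T<\infty]\geq4^kp/2\geq\eta/2$. Hence $V(\lambda)\geq\eta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Monotonicity is part of Lemma~\ref{lem:odds}. Take $k_0$ even, with $e^{-c_0k_0}\leq0.01$.
Proposition~\ref{prop:upper} gives, for every $k\geq1$,
\begin{equation}\label{eq:additive}
0.84\,s_k\leq1.01\,V(C_1k_0k)+0.01 .
\end{equation}
When $k\to\infty$, the leaves receive distinct variables with probability tending to $1$, so $s_k\to1$.
Thus $\kappa=\kappa(g)$ is finite.

As $V(2\kappa)\geq1/2$, Theorem~\ref{thm:proba} provides $k_1\leq C\kappa$ with $s_{k_1}\geq1/C$. For $k\geq k_1$ and
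$M=\lfloor k/k_1\rfloor$, Lemma~\ref{lem:odds} gives $1-s_k\leq1/(Ms_{k_1})\leq C\kappa/k$. For $k<k_1$, this bound is
trivial.

Let $k_2\geq0$ be the largest integer with $C_1k_0k_2<\kappa$. The upper bound is trivial for $k>k_2$. If
$1\leq k\leq k_2$, then $V(C_1k_0k_2)<1/2$, and~\eqref{eq:additive} gives $s_{k_2}\leq2/3$. With
$M=\lfloor k_2/k\rfloor$, Lemma~\ref{lem:odds} gives $s_k\leq2/M\leq Ck/\kappa$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:near} and Corollary~\ref{cor:trees}}

To bound $\kappa$ from above, it is enough to exhibit one suitable weight.

\begin{lemma}\label{lem:weight}
Let $\gamma\geq1$. If $g$ has a weight such that $\EE L_t^2\leq e^{1+\gamma t^2}$ for all $t\in[0,1]$, then
$\kappa(g)\leq C\gamma$.
\end{lemma}

\begin{proof}
Let $T$ be a cover. For $i\geq1$, the event $A_i=\{i-1\leq\gamma T^2<i\}$ belongs to $\F_t$ for
$t=\min(1,\sqrt{i/\gamma})$. Two uses of the Cauchy--Schwarz inequality give
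\[1=\sum_{i\geq1}\EE[L;A_i]\leq\sum_{i\geq1}\big(e^{1+i}\,\PP(A_i)\big)^{1/2}
\leq\Big(\sum_{i\geq1}e^{3-i}\Big)^{1/2}\EE\big[e^{2\gamma T^2};T<\infty\big]^{1/2}.\]
Hence $V(2\gamma)\geq1/12$. By Theorem~\ref{thm:proba}, $s_k\geq1/C$ for some $k\leq C\gamma$, and by
Theorem~\ref{thm:threshold}, $\kappa(g)\leq Ck/s_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Let $g'$ be the indicator of being within Hamming distance $j$ of $g^{-1}(1)$. We prove that
$\kappa(g')\leq C(X+X^2/(j+1))$. The first assertion then follows from Theorem~\ref{thm:threshold}. The second
follows from the case $j=0$ and from~\eqref{eq:fixed} with $t=1$.

During the exposure process, we record a corrected value for each exposed leaf. Let $\phi_t$ be the mean of $g$ when
the recorded values are substituted, and let $Z_t=\ln(1/\phi_t)$. The two values of an unexposed leaf $\ell$ would
multiply $\phi_t$ by $1\pm\beta_\ell$, for some $\beta_\ell\in[0,1]$. When $\ell$ is exposed, we record $Y_\ell$ if
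$\beta_\ell\leq1/2$. Otherwise we \emph{intervene} and record the value that increases $\phi_t$.

Subadditivity of entropy and Pinsker's inequality give Chang's inequality $\sum_\ell\beta_\ell^2\leq2Z_t$
(see~\cite{IMR}). An intervention decreases $Z_t$. Any other exposure increases it on average by
$-\frac12\ln(1-\beta_\ell^2)\leq\beta_\ell^2$. Up to time $1/2$, each remaining leaf is exposed at rate at most $2$.
So $\frac{d}{dt}\EE Z_t\leq4\,\EE Z_t$, and $\EE Z_t\leq8X$ for $t\leq1/2$. At most $8Z_t$ leaves have $\beta_\ell>1/2$,
so the expected number of interventions up to time $t\leq1/2$ is at most $128Xt$.

Let $u=\min\big(1/2,(j+1)/(512X)\big)$. By Markov's inequality, with probability at least $1/2$ there are at most $j$
interventions up to time $u$ and $Z_u\leq32X$. With $p'=\EE[g'(Y)\mid\F_u]$, the event $A=\{p'\geq e^{-32X}\}$ thus has
probability at least $1/2$. Consider the following weight for $g'$:
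\[L=\frac{\one_A}{\PP(A)}\cdot\frac{g'(Y)}{p'} .\]
For $t\leq u$, we have $\EE L_t^2\leq2$. For $t\geq u$, given $\F_u$, each remaining leaf is exposed by time $t$ with
probability at most $t$. So~\eqref{eq:hyper}, applied conditionally, gives
$\EE L_t^2\leq2e^{64Xt}\leq2e^{64Xt^2/u}$. We conclude by Lemma~\ref{lem:weight} with $\gamma=64X/u$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
In case (i), we have $2^{-mw}\leq p\leq(d2^{-w})^m$, so $X\asymp mw$. Moreover $\pi(t)\leq(de^{-wt/2})^m$. Taking
$t=6\ln d/w$ in~\eqref{eq:fixed} gives $\kappa(g)\geq mw^2/(36\ln d)$. In case (ii), the lower bound follows by
taking $t=1$.

For the upper bounds, we build a weight for one disjunction and take the product of $m$ independent copies. As in the
coding argument of Paturi, Pudl\'ak and Zane~\cite{PPZ}, we pay only for forced leaves. Let $\sigma$ be the first time
at which $d-1$ of the $d$ conjunctions contain an exposed $0$. If there is no such time, let $L=1$. Otherwise the last
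conjunction has $v\leq w$ unexposed leaves at time $\sigma$. Let $L=2^v$ if they all have value $1$, and $L=0$ if not.
This is a weight, $L_t=1$ for $t<\sigma$, and
\[\EE L_t^2\leq1+\PP(\sigma\leq t)\big((1+t)^w-1\big).\]

In case (i), put $y=wt$. Then $\PP(\sigma\leq t)\leq d(1-e^{-y})^{d-1}$. If $y\geq\frac12\ln d$, we have
$\EE L_t^2\leq e^y\leq e^{2y^2/\ln d}$. If $y\leq\frac12\ln d$, we have
\[\EE L_t^2\leq1+y^2d^{3/2}(1-d^{-1/2})^{d-2}\leq e^{Cy^2/\ln d}.\]
In case (ii), $L_t\neq1$ only if all $d$ leaves are exposed by time $t$ and the first $d-1$ of them have value~$0$.
Thus $\EE L_t^2=1+2^{1-d}t^d\leq\exp(2^{1-d}t^2)$. Lemma~\ref{lem:weight} concludes in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quotient}}

The weights in Proposition~\ref{prop:mix} are within a factor $2$ of $u_\nu=\nu^n2^{-\nu}/\nu!$, the unimodal sequence
studied in~\cite[Section~4]{GM}. We have
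\[\frac{e^{n/(\nu+1)}}{2(\nu+1)}\leq\frac{u_{\nu+1}}{u_\nu}\leq\frac{e^{n/\nu}}{2(\nu+1)} .\]
This ratio is at least $\frac12\ln n$ when $\nu+1\leq n/\ln n$. For fixed $\varepsilon>0$, it tends to $0$ uniformly over
$\nu\geq(1+\varepsilon)n/\ln n$. Hence $\nu/k'_n\to1$ in probability. The probability of satisfiability in model $\E$ is
$\EE\,s_\nu(g_n)$, and Theorem~\ref{thm:threshold} gives both assertions.\qed

\section{Conclusion}

For formulas with independent uniform literals, the probability of satisfiability is governed, up to universal
constants in its value and in the number of variables, by one stopping problem on the unlabelled structure.
A cover bounds this probability from above, and a weight bounds it from below. This gives a transition for every
structure that is not identically false, and describes the effect of the equivalence relation of~\cite{GM} on it.

The constants are large and we have not tried to improve them. Our results do not say which structures have a
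\emph{sharp} transition. For random trees, and in particular for the binary search trees proposed in~\cite{GM}, they
give a threshold conditionally on the structure, and we have not determined the law of $\kappa$. Finally, $\pi(t)$ is
computed by a simple recursion on an and/or tree, and it is natural to ask whether $\kappa$ can be approximated as
efficiently.

\end{document}
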